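# How Many Latent Similarities Can a Multiplex Small World Hold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplex social network is the unlabeled union of several small-world graphs, one for each social category. Abraham, Chechik, Kempe and Slivkins showed that the latent metric of every category can be inferred from the union when the number $K$ of categories is small: they need degree $\Omega(K^3\log^2 n)$. We ask how large $K$ can be.

We answer this question when the categories are independently and uniformly relabeled Kleinberg small worlds on an $n$-point lattice torus, with a common degree $k$ between $\log^{3/2}n$ and $\mathrm{polylog}(n)$. There is a sharp threshold at $k\,\Phi(Kk/n)=\log^2 n$, for an explicit decreasing function $\Phi$. With fewer categories, an exhaustive search reconstructs every metric on all but an arbitrarily small fraction of the nodes, with distortion arbitrarily close to 1 and additive error $n^{o(1)}$. With more, no algorithm achieves distortion $n^{o(1)}$ on a constant fraction of the nodes of even one category. The threshold is largest at $k\approx1.4\log^2 n$, where it is about $0.43\,n/\log^2 n$ categories. If $k\ge C\log^2 n$ for a large constant $C$, and $K\le n^{1-\varepsilon}$, we reconstruct all distances in polynomial time, with constant distortion and polylogarithmic additive error.

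## 1. Introduction

People form ties for many reasons, and a social network seldom records which reason produced which tie. Abraham, Chechik, Kempe and Slivkins [1] showed that the reasons can nevertheless be recovered. In their model, each social *category* is a hidden metric that generates its own small-world graph, and only the union of these graphs is observed. Their Amoeba algorithm reconstructs every metric with constant distortion.

They treat the number of categories as a small constant. A graph on $n$ nodes can store only so much, so reconstruction must fail at some point as categories are added. This paper locates that point.

Two obstacles arise when categories are numerous. First, each one accounts for a vanishing share of the edges, and almost all common neighbors of two friends are accidental. Second, the noise that hides a category is itself made of categories. It is full of cliques and of pieces of perfectly good geometry, which must not be spliced together.

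Our main contribution is a sharp threshold for independently placed categories. It is nearly linear in $n$.

### 1.1. An overview of the model

We use the basic model of [1]; details are in Section 3. Each of $K$ categories places the $n$ nodes on a $d$-dimensional lattice torus by an independent, uniformly random bijection. Two nodes at distance $r$ are linked with probability $\min(1,(r_0/r)^d)$, following Kleinberg [11]. The radius $r_0$ determines the expected degree $k$ of a category. Throughout,
$$\log^{3/2}n\le k\le \mathrm{polylog}(n),\qquad K\le n,$$
and logarithms are natural.

We call $\lambda=Kk/n$ the *load*, and write $q=e^{-\lambda}$ and $p=1-q$. The observed union has edge density about $p$.

### 1.2. Algorithms and results

Define
$$\Phi(\lambda)=\frac q2\left(\frac{\pi^2}{6}+\int_0^{q/p}\frac{\log(1+y)}{y}\,dy\right).$$

**Theorem 1.1 (informal).** *In the model above, fix $\varepsilon>0$.*

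1. *If $k\Phi(\lambda)\ge(1+\varepsilon)\log^2 n$, then with high probability all $K$ metrics can be reconstructed, each on almost all nodes, with distortion close to 1 and additive error $n^{o(1)}$.*
2. *If $k\Phi(\lambda)\le(1-\varepsilon)\log^2 n$, then with high probability any algorithm incurs distortion $n^{\Omega(1)}$ in every category, even on its best constant fraction of the nodes.*

The two parts are Theorems 4.1 and 5.1. Let the *capacity* $K^*$ be the solution of $k\Phi(K^*k/n)=\log^2 n$. We have $\Phi(\lambda)\sim\frac14\log^2(1/\lambda)$ as $\lambda\to0$, and $\Phi(\lambda)\sim\frac{\pi^2}{12}e^{-\lambda}$ as $\lambda\to\infty$. Within our range of degrees, this gives three regimes.

| Degree of a category | Capacity $K^*$ | Union at capacity |
|---|---|---|
| $k\ll\log^2 n$ | $\frac nk\exp\big(-(2+o(1))\log n/\sqrt k\big)$ | density $o(1)$ |
| $k\sim c\log^2 n$ | $(1+o(1))\,\frac nk\,\Phi^{-1}(1/c)$ | constant density |
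| $k\gg\log^2 n$ | $(1+o(1))\,\frac nk\log(k/\log^2 n)$ | almost complete |

At the threshold load, $K^*=\lambda\Phi(\lambda)\,n/\log^2 n$. Numerically, $\lambda\Phi(\lambda)$ peaks at about $0.43$, when $k\approx1.4\log^2 n$ and about 45% of all pairs are linked. So the degree scale $\log^2 n$, at which [1] separates a constant number of categories, is where capacity is greatest.

The algorithm behind Theorem 1.1 takes superpolynomial time and may misplace a few nodes. Section 6 gives a second algorithm, for $k\ge C_0\log^2 n$ and $\lambda\le c_0$, where $C_0$ and $c_0$ are constants. It handles *all* nodes, with polylogarithmic additive error and a constant distortion that does not depend on $K$. It runs in polynomial time for $K\le n^{1-\varepsilon}$.

### 1.3. Discussion of the model

The Amoeba algorithm needs $k=\Omega(K^3\log^2 n)$, and its distortion bound is $O(K^{5/d})$. In other respects it is stronger than our algorithms. It runs in near-linear time, permits point sets other than lattices, and needs only a deterministic condition of local disjointness between categories. Our proofs use the independence of the placements throughout.

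## 2. Related work

### 2.1. Latent space reconstruction

Apart from [1], most provable reconstruction results concern a single latent space; examples are [6, 10, 16]. We know of no earlier guarantee for the multiplex small world that allows more than polylogarithmically many categories at polylogarithmic degree.

### 2.2. Planted structures

Ding, Wu, Xu and Yang [7] hide one ring lattice in independent noise. Under regularity assumptions, they show that almost exact recovery becomes possible when the Kullback–Leibler divergence per node reaches $\log n$. Our threshold obeys the same principle. Mao, Wein and Zhang [12] study a related model of a planted dense cycle.

Mossel, Niles-Weed, Sohn, Sun and Zadik [13], and Hou and Liu [9], prove all-or-nothing transitions for general planted graphs. Our lower bound uses the truncated second moment method from this literature. In all these models there is one planted object and the noise is independent. The main work in our upper bound is to handle nearly $n$ objects that serve as each other's noise.

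### 2.3. Superpositions

Bresler, Guo, Polyanskiy and Yao [5] determine when a union of random cliques of constant size can be resolved into its cliques. Their constituents have no geometry to assemble. Decoding an unordered list of superposed messages is also the goal of Polyanskiy's random-access model [15]. In neuroscience, Battaglia and Treves [2] and Monasson and Rosay [3] use statistical physics to estimate how many spatial maps a synaptic matrix can store. Their criterion is the stability of localized activity, rather than inference of the maps.

## 3. Definitions and Preliminaries

### 3.1. The model, input and output

Fix a dimension $d\ge1$ and an $\ell_\nu$ norm. Let $\mathbb T$ be the $d$-dimensional lattice torus of side $n^{1/d}$, and let $|z|$ be the induced distance from $z$ to $0$. A *placement* is a bijection from the node set $V$ to $\mathbb T$. The placements $\sigma_1,\dots,\sigma_K$ are independent and uniform, and $D_i(u,v)=|\sigma_i(u)-\sigma_i(v)|$.

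Given the placements, each pair $e$ belongs to $G_i$ independently with probability $f(D_i(e))$, where $f(r)=\min(1,(r_0/r)^d)$. An algorithm receives $G=\bigcup_iG_i$ and the parameters of the model, and outputs a list of $K$ metrics on $V$. We write $A_e$ for the indicator of $e\in G$.

Let $\beta$ be the volume of a ball of radius $r_0$ in $\mathbb R^d$. Counting lattice points gives, uniformly for $0<x<1$,
$$\#\{z\ne0: f(|z|)>x\}\le(1+o(1))\,\beta/x,\quad\text{with equality if }x\ge n^{-1/2}.\tag{1}$$
The degree is $k=\sum_{z\neq0}f(|z|)=(1+o(1))\beta\log n$.

"With high probability" (w.h.p.) means with probability $1-o(1)$. Implicit constants may depend on all fixed parameters. We abbreviate
$$\Lambda=\log^{1/4}n,\qquad \ell=\log(e/p).$$

### 3.2. The information carried by one category

Let $h(x)$ be the Kullback–Leibler divergence of Bernoulli$(p+qx)$ from Bernoulli$(p)$. Then $h(0)=0$, and
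$$h'(x)=q\log\frac{1+qx/p}{1-x},\qquad 2\Phi=\int_0^1\frac{h'(x)}{x}\,dx .$$

**Lemma 3.1.**

(a) *$\Phi=\Theta(q\ell^2)$, and $e^\lambda\Phi(\lambda)$ is decreasing. Changing $p$ by $o(pq)$ changes $\Phi$ by a factor $1+o(1)$.*

(b) *$\frac12\sum_{z\ne0}h(f(|z|))\le(1+o(1))\beta\Phi$.*

(c) *Let $p\ge n^{-o(1)}$, fix $\delta\in(0,\frac12)$, and put $g=(1-\delta)f\cdot\mathbf 1_{\{f\ge\delta p\}}$. Then*
$$\tfrac12\sum_{z\ne0}h(g(|z|))\ge\big(1-O(\delta\log\tfrac1\delta)-o(1)\big)\beta\Phi .$$

*Proof.* Part (a) follows from the definition, since $\Phi/q$ is a positive, increasing, concave function of $q/p$ that grows like $\log^2(q/p)$.

For (b), write $\sum_z h(f(|z|))=\int_0^1h'(x)\,\#\{z:f(|z|)>x\}\,dx$ and apply (1).

The same identity for $g$ bounds $\sum_z h(g(|z|))$ from below by $(1-\delta-o(1))\beta\int_{\delta p}^{1-\delta}h'(x)\,dx/x$. We have $h'(x)\le3qx/p$ for $x\le\delta p$, and $h'(x)\le q(\ell+\log\frac1{1-x})$ always. So the two omitted parts of the integral total $O(q\ell\delta\log\frac1\delta)$, and (c) follows from (a). ∎

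Call the load *critical* if $k\Phi(\lambda)=\Theta(\log^2n)$. Since $\Omega(\Lambda^2)\le\beta\le\mathrm{polylog}(n)$, part (a) shows that a critical load satisfies
$$q\beta\ell^2=\Theta(\log n),\qquad q\beta=\Omega(\Lambda^2),\qquad \beta/p=\Omega(\log n),\tag{2}$$
$$\ell=O(\Lambda),\qquad\lambda=O(\log\log n).\tag{3}$$

### 3.3. Probability

We use Bernstein's inequality [4] in the following form. If the $X_j$ are independent, $X_j\le M$, and $\sum_j\mathbb E X_j^2\le v$, then
$$\Pr\Big[\sum_j(X_j-\mathbb EX_j)\ge x\Big]\le\exp\Big(-\frac{x^2}{2v+2Mx/3}\Big).$$
For a sum $X$ of independent indicators, we also use the Chernoff bound $\Pr[X\ge x]\le2^{-x}$ for $x\ge6\,\mathbb EX$.

We need one consequence of *negative association* [8]. Suppose that a family of indicators is divided into independent groups, and at most one indicator in each group equals 1. Then $\mathbb E\prod_j\psi_j\le\prod_j\mathbb E\psi_j$ for nonnegative, nondecreasing functions $\psi_j$ of disjoint subfamilies.

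**Lemma 3.2.** *Let $F$ be the edge set of a forest on at most $n/2$ nodes. For any function $w\ge0$,*
$$\mathbb E\prod_{e\in F}w(D_i(e))\le\Big(\frac2n\sum_{z\ne0}w(|z|)\Big)^{|F|}.$$

*Proof.* Reveal the positions one at a time, parents before children. Each is uniform among at least $n/2$ vacant points. ∎

**Lemma 3.3 (local disjointness).** *Let $r=n^{o(1)}$. W.h.p., no five nodes have diameter at most $r$ in two different categories.*

*Proof.* By Lemma 3.2, the expected number of violations is at most $K^2n^5\cdot n^{-8+o(1)}=o(1)$. ∎

### 3.4. Interference between categories

In this subsection we assume (3). Define $\varrho$ by $\varrho^d=\exp(\Lambda^{3/2})$. A pair $e$ is *near* in category $i$ if $D_i(e)\le\varrho$, and *far* otherwise.

Near edges contribute $k_{\rm near}=O(\beta\Lambda^{3/2})=O(k\Lambda^{-5/2})$ to the degree of a category. Since $\lambda=O(p\log\log n)$,
$$Kk_{\rm near}/n=o(p/\Lambda^2).\tag{4}$$

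Far edges form an almost uniform background. Given the placements, $e$ is a far edge of some category with probability $1-\exp(-\lambda_e)$, where
$$\lambda_e=-\sum_{i:\,D_i(e)>\varrho}\log(1-f(D_i(e))).$$
Let $\mathcal B$ be the event that $|\lambda_e-\lambda|\le p/\Lambda^2$ for all pairs $e$.

**Lemma 3.4.** *$\Pr[\mathcal B]=1-n^{-\omega(1)}$. Given placements satisfying $\mathcal B$, for each $i$, every pair belongs to $\bigcup_{j\ne i}G_j$ with probability at least $p-pq/\Lambda$.*

*Proof.* The contributions of the categories to $\lambda_e$ are independent, and each is at most $2f(\varrho)=\exp(-\Omega(\Lambda^{3/2}))$. By (4), $\mathbb E\lambda_e=\lambda+o(p/\Lambda^2)$. Since $p=e^{-O(\Lambda)}$, Bernstein's inequality bounds the failure probability for one pair by $\exp(-e^{\Omega(\Lambda^{3/2})})$. For the second claim, omitting category $i$ lowers $\lambda_e$ by at most $2f(\varrho)$. ∎

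Near edges are strongly correlated. To account for them, fix a node set $S$.

- Let $H_i$ be the graph of pairs in $S$ that are near in category $i$.
- A *clump* is a component of some $H_i$ with at least two nodes. It is *large* if it has at least $t=\Lambda^{5/2}$ nodes, and *small* otherwise.
- Let $a(S)$ be the sum of the sizes of the large clumps, over all categories.
- The *exposure* $x_e$ of a pair $e\subseteq S$ is the sum of $f(D_i(e))$ over the categories $i$ that have a large clump containing $e$.

The next lemma is our main tool. It says that large clumps cost nearly $\log n$ per node, and that everything else behaves no worse than independent noise. Put $\kappa=\log n-6\Lambda^{3/2}$.

**Lemma 3.5 (Clump Lemma).** *Fix a set $S$ with $|S|=e^{O(\Lambda)}$ and a number $\tau\in[0,\frac12]$. Let $p_\tau=p+q\tau+pq/\Lambda$. For each pair $e\subseteq S$, fix $W_e:\{0,1\}\to\mathbb R$ such that $0\le W_e(1)-W_e(0)\le O(\Lambda)$, and $\mathbb E\exp(W_e(Y))\le1$ for $Y\sim\mathrm{Bernoulli}(p_\tau)$. Then, for large $n$,*
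$$\mathbb E\Big[\mathbf 1_{\mathcal B}\,\exp\Big(\kappa\,a(S)+\sum_{e:\,x_e\le\tau}W_e(A_e)\Big)\Big]\le2 .$$

*Proof.* Call category $i$ *heavy* if $H_i$ has at least two edges, and *light* otherwise. Condition on the set of heavy categories and on their placements. This determines $a(S)$ and all exposures.

The light categories remain independent. By Lemma 3.2, a category is light with probability $1-o(1)$. So each light category has a given pair as a near edge with conditional probability at most $2k_{\rm near}/n$.

Generate the far edges from independent uniform variables $\xi_e\in[0,1]$, including $e$ when $\xi_e\le1-\exp(-\lambda_e)$. For $e\subseteq S$, let $Y_e$ indicate that at least one of the following holds:

- $\xi_e\le1-\exp(-\lambda-p/\Lambda^2)$;
- $e$ is a near edge of a light category;
- $e$ is a near edge of some $G_i$ inside a large clump of category $i$.

If $x_e\le\tau$, then (4) gives $\Pr[Y_e=0]\ge q(1-\tau)(1-2p/\Lambda^2)$, so $\Pr[Y_e=1]\le p_\tau$. A light category has at most one near edge in $S$. Negative association therefore bounds the conditional expectation of $\exp(\sum_{x_e\le\tau}W_e(Y_e))$ by 1.

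On $\mathcal B$ we have $A_e\le Y_e$, unless $e$ lies inside a small clump of a heavy category. For a heavy category $i$, take a spanning forest of $H_i$. Let $a_i$ be the number of its nodes in large clumps, and $b_i$ the number of its edges in small clumps. For light categories, put $a_i=b_i=0$. There are at most $t\sum_ib_i$ exceptional pairs. So the expectation in the lemma is at most
$$\prod_i\mathbb E\exp\big(\kappa a_i+O(\Lambda t)\,b_i\big).\tag{5}$$

To bound one factor, sum over the possible spanning forests using Lemma 3.2. Each forest edge has at most $|S|^2$ choices and contributes probability $O(\varrho^d/n)$.

- An edge in a small clump thus has total weight at most $\alpha_1=|S|^2\,O(\varrho^d/n)\,e^{O(\Lambda t)}=n^{-1+o(1)}$.
- If $j$ edges lie in large clumps, then $a_i\le(1+2/t)j$. Also $\kappa(1+2/t)\le\log n-4\Lambda^{3/2}$. So each such edge has total weight at most $\alpha_2=\exp(-2\Lambda^{3/2})$.

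The forest of a heavy category has at least two edges of the first kind, or at least $t-1$ of the second. Hence each factor of (5) is at most $1+O(\alpha_1^2+\alpha_2^{t-1})=1+n^{-2+o(1)}$. There are $K\le n$ factors. ∎

*Remark.* The proof uses only upper bounds on $K$ and on the $\lambda_e$. So the lemma also holds with fewer than $\lambda n/k$ categories, if $\mathcal B$ is replaced by its upper bound alone. That event still has probability $1-n^{-\omega(1)}$.

## 4. The main result

**Theorem 4.1.** *In the model of Section 3.1, with $\log^{3/2}n\le k\le\mathrm{polylog}(n)$, fix $\varepsilon,\gamma\in(0,\frac12)$. Suppose that $k\Phi(\lambda)\ge(1+\varepsilon)\log^2n$. There is a randomized algorithm whose outputs can w.h.p. be numbered $D'_1,\dots,D'_K$ so that, for every $i$,*
$$D_i\le D'_i\le(1+\gamma)D_i+\exp(O(\log^{1/4}n))$$
*on a set of at least $(1-\gamma)n$ nodes. If $k=\Omega(\log^2n)$, the additive error is $O(r_0)$ and the running time is $n^{O(k/\log n)}$.*

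### 4.1. Overview and intuition

Naming a node costs $\log n$ nats. Against a background of density $p$, a category supplies $\beta\Phi$ nats of evidence per node. The hypothesis says that the evidence exceeds the cost.

However, a placement stitched together from large pieces of different categories would have almost as much evidence as a true one. We therefore work locally. The *testing stage* tries every way of filling a small cube with nodes, and applies two tests. The first forces nearly all the nodes into large clumps, which leaves far fewer candidates. The second can then force them into one small region of one category. The *gluing stage* joins accepted sets that overlap, and reads off distances from shortest paths.

Counting edges between two node sets, and passing from local information to shortest paths, are ideas that we take from [1].

### 4.2. Testing stage

The algorithm first adds dummy categories of its own, for as long as the hypothesis of the theorem remains true. From now on, $K,\lambda,p,q$ refer to the enlarged graph. By Lemma 3.1(a), $\beta\Phi=(1+\varepsilon+o(1))\log n$. So (2) and (3) hold.

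Let $\eta=c\gamma^{d+1}$, for a small constant $c$ that depends only on $d$ and the norm. Using Lemma 3.1(c), fix $\delta$ so that
$$J_g:=\tfrac12\sum_{z\ne0}h(g(|z|))\ge(1+0.9\varepsilon)\log n .$$
Define $R$ by $f(R)=\delta p$, so that $g$ vanishes beyond $R$. Let $s=\lceil CR\rceil$ for a large constant $C=C(\varepsilon,\eta)$, and put
$$Q=\{-s,\dots,s\}^d,\qquad B=\{x\in Q:|x|\le s\},\qquad m=|Q|=\Theta(\beta/p).$$

Partition $\mathbb T$ into boxes, called *cells*, with sides $\Theta(\eta s)$ and diameter at most $\eta s$. Each cell is within distance $3s$ of at most $\Delta=O(1)$ cells, itself included. Let $\zeta=\eta/(3\Delta)$.

A *patch* is an injection $\phi:Q\to V$. It is *true* if $\phi(x)=\sigma_i^{-1}(z+x)$ for some $i$ and $z$. The *score* of a pair $\{x,y\}\subseteq Q$ is
$$\log\big(1+q\,g(|x-y|)/p\big)\ \text{ if }\phi(x)\phi(y)\in G,\qquad \log\big(1-g(|x-y|)\big)\ \text{ otherwise}.$$
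A patch is *accepted* if it passes both of the following tests.

> **Score Test.** For every $U\subseteq Q$ with $|U|\ge\eta m$, the pairs that meet $U$ have total score at least $(1+\varepsilon/2)|U|\log n$.
>
> **Cut Test.** For all disjoint $X,Y\subseteq\phi(B)$ of size at least $\zeta m$, the edge density between $X$ and $Y$ is at least $p_{\rm cut}=p+q\,f((2+\eta)s)$.

### 4.3. Analysis of the testing stage

**Lemma 4.2.** *W.h.p., all true patches are accepted.*

*Proof.* Condition on placements satisfying $\mathcal B$, and fix a true patch. Its pairs are independent. By Lemma 3.4, a pair at distance $r$ is an edge with probability at least $p+qf(r)-pq/\Lambda$. Both tests are monotone in the edges, so we may lower these probabilities.

For the Score Test, lower them to $p+qg(r)$ for $r\le R$. The mean score of a pair is then $h(g(r))$. All but $O(m/C)$ points of $Q$ have their whole $R$-neighborhood in $Q$. So, for large $C$, the pairs meeting $U$ have mean total score at least
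$$J_g\big(|U|-O(m/C)\big)\ge(1+3\varepsilon/4)|U|\log n .$$

Each score is $O(\ell)$ in absolute value. Its variance is $O(qg\ell^2)$, because $p=O(g)$ wherever $g>0$. Since $\sum_zg(|z|)=O(\beta\ell)$, the total variance is $O(mq\beta\ell^3)=O(m\ell\log n)$. By Bernstein's inequality, a given $U$ fails with probability $\exp(-\Omega(m\log n/\ell))\le\exp(-\Omega(m\Lambda^3))$.

For the Cut Test, lower the probabilities in $\phi(B)$ to $p'=p+qf(2s)-pq/\Lambda$. As $f(s)=\Theta(p)$, we have $p'-p_{\rm cut}=\Omega(pq)$ and $p'(1-p')=O(pq)$. So given sets $X,Y$ fail with probability $\exp(-\Omega(m^2pq))$. By (2),
$$m^2pq=\Theta(mq\beta)=\Omega(m\Lambda^2).\tag{6}$$

Finally, $m=\Omega(\log n)$. So we can take a union bound over the $Kn$ true patches and the $2^m+3^m$ choices of sets. ∎

**Lemma 4.3.** *W.h.p., for every accepted patch $\phi$, all but $3\eta m$ nodes of $S=\phi(Q)$ lie in exactly one large clump of $S$.*

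*Proof.* Fix $\phi$, and $U\subseteq Q$ with $|U|\ge\eta m$. Apply the Clump Lemma with $\tau=0$. For pairs that meet $U$, let $W_e$ be the score minus $qg/\Lambda$, where $g$ is evaluated at the pair's distance in $Q$. For other pairs, let $W_e=0$.

This choice is admissible, because the exponential of the score has mean $1+qg/\Lambda$ under Bernoulli$(p+pq/\Lambda)$. The subtracted terms total $O(mq\beta\ell/\Lambda)=o(m\log n)$.

Suppose that $\phi$ is accepted, and that $\phi(U)$ is exactly the set of nodes in no large clump. Then the pairs meeting $\phi(U)$ have exposure 0, and $a(S)\ge m-|U|$. So the exponent in the Clump Lemma is at least
$$\kappa(m-|U|)+(1+\varepsilon/2)|U|\log n-o(m\log n)\ge(1+\varepsilon\eta/2-o(1))\,m\log n .$$
Markov's inequality and a union bound over the at most $n^m2^m$ choices of $(\phi,U)$ rule this out w.h.p. Hence more than $(1-\eta)m$ nodes lie in large clumps.

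The Clump Lemma with $W\equiv0$ shows in the same way that $a(S)\le(1+\eta)m$ for all sets $S$ of size $m$. So at most $2\eta m$ nodes lie in two or more large clumps. ∎

**Lemma 4.4.** *W.h.p., for every accepted patch $\phi$, there is a category $i$ such that all but $4\eta m$ nodes of $\phi(B)$ form a set of $D_i$-diameter at most $(2+4\eta)s$.*

*Proof.* Let $\tau=f((2+2\eta)s)$. Call a triple $(S',X,Y)$ *bad* if:

- $|S'|\le m$, and every node of $S'$ lies in a large clump of $S'$;
- $X,Y\subseteq S'$ are disjoint and have size at least $\zeta m$;
- all pairs in $X\times Y$ have exposure at most $\tau$ in $S'$, yet their edge density is at least $p_{\rm cut}$.

We first show that w.h.p. no triple is bad. Fix a triple. On $X\times Y$, let $W_e$ be the log-likelihood ratio of Bernoulli$(p_{\rm cut})$ to Bernoulli$(p_\tau)$. Elsewhere let $W_e=0$.

Both probabilities are $\Theta(p)$, their complements are $\Theta(q)$, and $p_{\rm cut}-p_\tau=\Theta(pq)$. So $W_e=O(1)$, and the divergence between the two laws is $\Omega(pq)$. For a bad triple, $a(S')\ge|S'|$, and $\sum_eW_e(A_e)=\Omega(m\Lambda^2)$ by (6). By the Clump Lemma, the probability that $\mathcal B$ holds and some triple is bad is at most
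$$\sum_{j\le m}n^j\,3^j\cdot2e^{-\kappa j-\Omega(m\Lambda^2)}\le\exp\big(O(m\Lambda^{3/2})-\Omega(m\Lambda^2)\big)=o(1).$$

Now let $\phi$ be accepted, and let $S'$ be the union of the large clumps of $\phi(Q)$. Then $S'$ has the same large clumps as $\phi(Q)$. Let $Z$ consist of the nodes of $\phi(B)$ that lie in exactly one large clump. Place each node of $Z$ in the torus of its clump's category, and regard different tori as infinitely far apart.

No two subsets of $Z$ of size at least $\zeta m$ are more than $(2+2\eta)s$ apart. Otherwise, by the Cut Test, they would form a bad triple with $S'$.

Call a cell *full* if it holds at least $\zeta m$ nodes of $Z$. Color the cells of all the tori with $\Delta$ colors, so that cells of one color are more than $3s$ apart. The non-full cells of one color hold fewer than $3\zeta m$ nodes in total, since otherwise they could be split into two groups holding at least $\zeta m$ each. So non-full cells hold fewer than $3\zeta m\Delta=\eta m$ nodes.

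Any two full cells are within $(2+2\eta)s$ of each other. Their union therefore lies in one torus and has diameter at most $(2+4\eta)s$. Lemma 4.3 completes the count. ∎

### 4.4. Gluing stage

Call $\phi(B)$ a *blob* if $\phi$ is accepted. The gluing stage is as follows.

> 1. Join two blobs if they share at least $9\eta m$ nodes. Discard each component that contains a radius-$s$ ball of a dummy category.
> 2. In each remaining component, start with all nodes unassigned. While some blob has at least $\gamma|B|/2$ unassigned nodes, assign them to it. Assign leftover nodes to arbitrary blobs of the component.
> 3. For each remaining component, output the metric that gives distinct nodes $u,v$ the distance $(2+4\eta)s\,(1+H)$, where $H$ is the hop distance between their blobs.

*Proof of Theorem 4.1.* Assume the conclusions of Lemmas 3.3, 4.2 and 4.4. For each blob, fix a set as in Lemma 4.4 and call it the *core*. By Lemma 3.3, the category of a blob is well defined. Every radius-$s$ ball of category $i$ is a blob of category $i$. The implicit constants in the next three steps depend only on $d$ and the norm.

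*Components.* The cores of adjacent blobs share at least $\eta m\ge5$ nodes. So adjacent blobs have the same category.

Conversely, a core is covered by $O(1)$ radius-$s$ balls of its category. One of them contains $\Omega(m)\ge9\eta m$ of its nodes. Also, two such balls with centers within $(2-\gamma)s$ share $\Omega(\gamma^dm)\ge9\eta m$ nodes. Thus the components correspond exactly to the categories.

*Assignment.* Step 2 has at most $2n/(\gamma|B|)$ rounds. Each assigns at most $4\eta m$ nodes outside the chosen core, for a total of at most $\gamma n/2$. At the end, every radius-$s$ ball of the category has fewer than $\gamma|B|/2$ leftover nodes. Averaging over balls, fewer than $\gamma n/2$ nodes are left over. So at least $(1-\gamma)n$ nodes lie in the core of their blob.

*Distances.* Let $u,v$ be two such nodes. A path of $H$ hops between their blobs gives a chain of $H+1$ intersecting cores. Hence $D_i(u,v)\le D_i'(u,v)$.

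In the other direction, each of the two blobs is equal or adjacent to a ball centered within $O(s)$ of $u$ or $v$, respectively. Join these balls by balls centered along a straight line. This gives
$$H\le \frac{D_i(u,v)}{(2-\gamma)s-O(1)}+O(1).$$
Since $2+4\eta<(1+\gamma)(2-\gamma)$, we obtain $D'_i(u,v)\le(1+\gamma)D_i(u,v)+O(s)$.

Finally, $s=O(r_0\,p^{-1/d})=e^{O(\Lambda)}$, and the running time is $n^{O(m)}$. If $k=\Omega(\log^2n)$, then the critical load has $p=\Omega(1)$. In that case $s=O(r_0)$ and $m=O(k/\log n)$. ∎

## 5. Impossibility beyond capacity

**Theorem 5.1.** *In the model of Section 3.1, with $\log^{3/2}n\le k\le\mathrm{polylog}(n)$ and $K\le n$, fix $\varepsilon,\gamma\in(0,1)$. Let $c=\varepsilon\gamma^2/(20d)$, and suppose that $k\Phi(\lambda)\le(1-\varepsilon)\log^2n$. For any algorithm, w.h.p. there is no output $D'$, category $i$ and set of at least $\gamma n$ nodes on which*
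$$D_i\le D'\le n^cD_i .$$

Distinct nodes are at distance at least 1, so this also excludes distortion $n^{o(1)}$ combined with additive error $n^{o(1)}$.

The idea is that two placements approximated by the same estimate must resemble each other. We show that such pairs contribute very little to a truncated second moment.

### 5.1. Reduction to a single category

By symmetry, consider category 1. Let $K_0\le K$ be the least number of categories for which the hypothesis holds. The corresponding load is critical, and we apply Lemma 3.4 to the first $K_0$ categories.

Condition on $\sigma_2,\dots,\sigma_K$. With probability $1-n^{-\omega(1)}$, each pair then lies in $G_2\cup\dots\cup G_K$ independently, with probability at least the bound in Lemma 3.4. Rename this bound $p$, and define $q,\ell,h$ accordingly. By Lemma 3.1(a,b),
$$J:=\tfrac12\sum_{z\ne0}h(f(|z|))\le(1-\varepsilon/2)\log n,\qquad\ell=O(\Lambda).$$

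The graph $G$ can be generated from $G'=G_1\cup G(n,p)$ by adding independent edges. Fix those edges, the coins of the algorithm, and the index of one output. That output is now a function $D'$ of $G'$. There are $K^2$ pairs of a category and an output. So it suffices to show that $D'$ approximates $D_1$ as in the theorem with probability $e^{-\Omega(n)}$.

### 5.2. A truncated second moment

Let $\mathbb E_0$ denote expectation when $G'$ is drawn from $G(n,p)$. For a placement $\sigma$ with metric $D_\sigma$, write $f^\sigma_e=f(D_\sigma(e))$. The likelihood ratio $L^\sigma_e$ of a pair equals $1+qf_e^\sigma/p$ if $e\in G'$, and $1-f^\sigma_e$ otherwise. It is at most $1/p$. Let $L^\sigma=\prod_eL^\sigma_e$.

Let $\mathcal T_\sigma$ be the event that
$$\prod_{e\subseteq U}L_e^\sigma\le\exp(J|U|+n\Lambda^3)\quad\text{for all }U\subseteq V.$$

**Lemma 5.2.** *Given $\sigma_1=\sigma$, the event $\mathcal T_\sigma$ fails with probability $e^{-\Omega(n\Lambda)}$.*

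*Proof.* The variables $\log L^\sigma_e$ are independent, are at most $\ell$, and have means $h(f_e^\sigma)$. The means inside $U$ sum to at most $J|U|$.

For $0\le x\le e^\ell$ we have $x\log^2x\le O(\ell)(x\log x-x+1)$. Substituting $x=L_e^\sigma$ and applying $\mathbb E_0$ shows that the second moments are $O(\ell)\,h(f^\sigma_e)$. They sum to $O(n\Lambda^5)$. Bernstein's inequality gives failure probability $e^{-\Omega(n\Lambda)}$ for each of the $2^n$ sets $U$. ∎

Let $r=n^c\log n$. The *overlap graph* of placements $\sigma,\sigma'$ consists of the pairs at distance at most $r$ in both. Let $\rho(\sigma,\sigma')$ be $n$ minus its number of components.

**Lemma 5.3.** *$\mathbb E_0[L^\sigma L^{\sigma'}\mathbf 1_{\mathcal T_\sigma}]\le\exp(J\rho(\sigma,\sigma')+o(n\log n))$, uniformly in $\sigma,\sigma'$.*

*Proof.* Let $U$ be the union of the components with at least $t=\Lambda^{5/2}$ nodes. Then $|U|\le(1+2/t)\rho$. Bound $\prod_{e\subseteq U}L^\sigma_e$ using $\mathcal T_\sigma$, and then drop the indicator. Each pair inside $U$ now contributes $\mathbb E_0L_e^{\sigma'}=1$. Each other pair contributes
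$$\mathbb E_0[L^\sigma_eL^{\sigma'}_e]=1+(q/p)f^\sigma_ef^{\sigma'}_e\le1/p .$$

At most $tn$ of these other pairs belong to the overlap graph. Together they contribute $e^{O(t\Lambda n)}=e^{o(n\log n)}$. Each remaining pair is longer than $r$ in one of the two placements. Together these contribute at most $\exp(nkf(r)/p)=e^{o(n)}$. ∎

**Lemma 5.4.** *For fixed $\sigma$ and uniform $\sigma'$, $\Pr[\rho(\sigma,\sigma')=j]\le n^{2cdn-j+o(n)}$.*

*Proof.* A ball of radius $r$ has $v=n^{cd+o(1)}$ points. A rooted spanning forest of the overlap graph is specified by letting each node point to its parent or to itself. So there are at most $v^n$ such forests. Given a forest with $j$ edges, there are at most $n^{n-j}v^j$ choices of $\sigma'$. Divide by $n!\ge(n/e)^n$. ∎

*Proof of Theorem 5.1.* Given $G'$, call $\sigma$ *good* if $\mathcal T_\sigma$ holds and $D_\sigma\le D'\le n^cD_\sigma$ on some set $U_\sigma$ of at least $\gamma n$ nodes. Let $Z=\frac1{n!}\sum_{\sigma\text{ good}}L^\sigma$. Then $\sigma_1$ is good with probability $\mathbb E_0Z$.

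If $Z>0$, draw two good placements independently, with probabilities proportional to $L^\sigma$. By convexity, the mean of $|U_\sigma\cap U_{\sigma'}|$ is at least $\gamma^2n$. So with probability at least $\gamma^2/2$, the intersection has at least $\gamma^2n/2$ nodes.

On the intersection, $D_{\sigma'}\le D'\le n^cD_\sigma$. Partition the torus of $\sigma$ into $o(n)$ boxes of diameter at most $\log n$. Nodes of the intersection that share a box are adjacent in the overlap graph. So an intersection of this size forces $\rho\ge\gamma^2n/4$.

For independent uniform $\sigma,\sigma'$, Lemmas 5.3 and 5.4 now give
$$(\mathbb E_0Z)^2\le\mathbb E_0Z^2\le\frac{2}{\gamma^2}\,\mathbb E_{\sigma,\sigma'}\Big[\mathbf 1_{\{\rho\ge\gamma^2n/4\}}\,\mathbb E_0[L^\sigma L^{\sigma'}\mathbf 1_{\mathcal T_\sigma}]\Big]\le\sum_{j\ge\gamma^2n/4}n^{2cdn-\varepsilon j/2+o(n)} .$$
This is $n^{-\Omega(n)}$, because $2cd=\varepsilon\gamma^2/10<\varepsilon\gamma^2/8$. Adding the failure probability from Lemma 5.2 completes the proof. ∎

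*Remark.* If $k=\Omega(\log^2n)$, the threshold load is $\Omega(1)$. Since $e^\lambda\Phi(\lambda)$ is decreasing, Theorems 4.1 and 5.1 then cover $K\le(1-\varepsilon')K^*$ and $K\ge(1+\varepsilon')K^*$, respectively, for every fixed $\varepsilon'>0$.

## 6. Reconstructing all nodes efficiently

**Theorem 6.1.** *There are constants $C_0,c_0>0$, depending only on $d$ and the norm, with the following property. In the model of Section 3.1, suppose that $C_0\log^2n\le k\le\mathrm{polylog}(n)$ and $K\le c_0n/k$. Then an algorithm running in time $n^{O(\log n/\log(1/\lambda))}$ outputs metrics that w.h.p. satisfy, after renumbering,*
$$D_i\le D_i'\le O(D_i+r_0)$$
*for all categories and all pairs of nodes. For fixed $\varepsilon>0$ and $K\le n^{1-\varepsilon}$, the running time is polynomial.*

By Theorem 5.1, the bound on $K$ is optimal up to a constant factor when $k=\Theta(\log^2n)$. In general it is optimal up to a factor $O(\log\log n)$.

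### 6.1. The algorithm

We examine common neighborhoods of small sets, as in the search for seed cliques in [1]. We then merge overlapping sets, as in clique percolation [14].

Let $b=\Theta(\beta)$ be the number of points in a ball of radius $r_0/2$. Every such ball is a clique of $G$. In this section, put
$$m=\lceil C_1\beta\rceil,\qquad j=\lceil8\log n/\log(1/\lambda)\rceil .$$
The constants are chosen in the order $C_1$, $C_2$ (an integer), $c_0$, $C_0$. Let $N[T]$ be the set of nodes that are equal or adjacent to each member of $T$.

> 1. Call a nonempty set $T$ of at most $2j+6$ nodes a *seed* if $N[T]$ has at most $m$ nodes and spans at least $\binom b2$ edges. Call each six-node subset of a seed a *tile*.
> 2. Start with each tile in its own class. The graph of a class joins two nodes if they share one of its tiles. While some five nodes are pairwise within $5C_2$ hops in the graphs of two different classes, merge those classes.
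> 3. For each class, output the hop metric of its graph, multiplied by $2C_2r_0$.

The running time is $n^{O(j)}$.

### 6.2. Analysis

Condition on $\sigma_i$, and fix a node $v$ and a set $Y\not\ni v$ of polylogarithmic size. Summing over the categories responsible for each edge, and applying Lemma 3.2 to each category, gives
$$\Pr[v\text{ is adjacent to all of }Y]\le\prod_{y\in Y}\big(f(D_i(v,y))+2\lambda\big).\tag{7}$$
If only edges of categories other than $i$ are allowed, the bound is $(2\lambda)^{|Y|}$.

**Lemma 6.2.** *W.h.p., any six nodes in a ball of radius $r_0/2$ of any category form a tile.*

*Proof.* Fix such a ball in category $i$, with center $u$. Choose $2j$ of its nodes as a function of $\sigma_i$, and call this set $T_0$. This is possible because $2j\le b$ for large $C_0$.

Consider a node $v$ at distance $r\ge8r_0$ from $u$. If $c_0\le1/64$, the probability that other categories join $v$ to $j$ nodes of $T_0$ is at most $4^j(2\lambda)^j\le\lambda^{j/2}\le n^{-4}$. So w.h.p. this happens for no $i,u,v$.

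Hence $v\in N[T_0]$ requires $j$ edges of $G_i$ between $v$ and $T_0$. This has probability at most $(4f(r/2))^j\le16f(r/2)^2$. These events are independent over $v$, and their probabilities sum to $O(\beta)$. There are also $O(\beta)$ nodes within $8r_0$ of $u$. So, for large $C_1$ and $C_0$, we have $|N[T_0]|\le m$ except with probability $2^{-m/2}\le n^{-3}$.

For any six nodes $Y$ of the ball, $N[T_0\cup Y]$ is contained in $N[T_0]$ and contains the ball. Thus $T_0\cup Y$ is a seed. ∎

**Lemma 6.3.** *W.h.p., every seed has diameter at most $2C_2r_0$ in some category.*

*Proof.* Fix a constant $\theta\in(0,1)$ with $\binom b2\ge\theta m^2$. Put $\tau=\theta/16$ and $\alpha=\tau\theta/4$. We use the Clump Lemma with reference load $c_0\le\theta/16$, as the remark after it allows. Then $p_\tau\le\theta/4$.

Apply the lemma once with $W\equiv0$, and once with $W_e(x)=x-2p_\tau$. Markov's inequality and a union bound show that w.h.p. every set $S$ of at most $m$ nodes has two properties:

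- $a(S)\le2m$;
- at most $p_\tau m^2+(m+1)\log n\le\theta m^2/2$ of its edges have exposure at most $\tau$.

Let $S=N[T]$ for a seed $T$. At least $\theta m^2/2$ pairs of $S$ then have exposure above $\tau$. Consider the at most $2m$ pairs $(i,u)$ such that $u$ is in a large clump of category $i$. Summed over these pairs, the quantities $\sum_{v\in S}f(D_i(u,v))$ total at least $2\sum_ex_e\ge\tau\theta m^2$. So one of them is at least $2\alpha m$.

For this pair $(i,u)$, at least $\alpha m$ nodes $v\in S$ have $f(D_i(u,v))\ge\alpha$. They lie in the category-$i$ ball $X$ of radius $\alpha^{-1/d}r_0$ around $u$.

Now fix any $i$ and $u$, and any $v$ with $D_i(u,v)>C_2r_0$, where $C_2\ge2\alpha^{-1/d}$. By (7), the probability that $v$ has $\alpha m$ neighbors in $X$ is at most
$$\binom{|X|}{\lceil\alpha m\rceil}\big((2/C_2)^d+2c_0\big)^{\lceil\alpha m\rceil}.$$
Since $|X|=O(m/\alpha)$, this is at most $e^{-\alpha m}\le n^{-4}$ for suitable $C_2,c_0,C_0$. So w.h.p. it happens for no $i,u,v$.

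Each member of $T$ is adjacent to all other nodes of $N[T]$. It must therefore lie within $C_2r_0$ of the node $u$ found above. ∎

*Proof of Theorem 6.1.* By Lemmas 6.3 and 3.3, each tile has diameter at most $2C_2r_0$ in a unique category. Inductively, all tiles of a class have the same category. Indeed, five nodes that cause a merge have diameter at most $10C_2^2r_0$ in the categories of both classes, so these categories coincide.

Tiles that share five nodes end up in one class. By Lemma 6.2, one class therefore contains all six-node subsets of all radius-$r_0/2$ balls of category $i$. Its graph contains every pair with $D_i\le r_0/2$. So its hop distances are at most $\lceil D_i/(0.4r_0)\rceil$.

Every tile of category $i$ thus has hop diameter at most $5C_2$ in this graph, and is absorbed. Exactly $K$ classes remain. The class of category $i$ has no edge longer than $2C_2r_0$, so
$$D_i\le D'_i\le5C_2D_i+2C_2r_0 .\qquad∎$$

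## 7. Conclusions

For independently placed categories of degree between $\log^{3/2}n$ and $\mathrm{polylog}(n)$, a multiplex small world holds $n^{1-o(1)}$ recoverable metrics. At an explicit threshold, it loses all of them at once. Several questions remain open.

1. Can polynomial time reach the capacity? Near the threshold, the task resembles finding polylogarithmic cliques in a dense random graph. This suggests a computational gap, but we have not proved one.
2. What is the sharp threshold for locating every node? Theorem 6.1 determines it only up to the factors stated there.
3. Does the formula $K^*=\frac nk\exp(-(2+o(1))\log n/\sqrt k)$ persist for slowly growing $k$? Our analysis of the Cut Test does not extend that far.
4. How much capacity is lost if the categories satisfy only the deterministic disjointness condition of [1]?

## Appendix A: Important notation

| Symbol | Meaning |
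|---|---|
| $K$, $k$ | number of categories; expected degree of one category |
| $r_0$, $\beta$ | radius within which edges are certain; volume of that ball |
| $\lambda$, $p$, $q$ | load $Kk/n$; density $1-e^{-\lambda}$; $1-p$ |
| $\Lambda$, $\ell$ | $\log^{1/4}n$; $\log(e/p)$ |
| $h(x)$ | divergence of Bernoulli$(p+qx)$ from Bernoulli$(p)$ |
| $\varrho$, $t$ | radius defining near pairs; least size of a large clump |
| $a(S)$, $\kappa$ | total size of the large clumps of $S$; their cost per node |
| $x_e$ | exposure of the pair $e$ |
| $Q$, $B$, $s$ | test cube; its inscribed ball; radius of that ball |
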